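# A sharp efficiency bound for combining conditional quantile information in single-index models with monotone scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile averaging estimator combines separate quantile regression estimates of a common index coefficient. We determine how much information such averages retain in regular single-index models, when each component is efficient for its own quantile and the grid of quantiles is refined after the sample size tends to infinity. If the score for the index is monotone in the response, inverse-variance weights on a grid that is uniform on the logit scale have efficiency at least $c_*\approx0.6428$ relative to the semiparametric bound. The constant is explicit and cannot be improved, even by weights chosen with knowledge of the model. With or without monotonicity, and provided no conditional quantile curve is flat, optimal weights attain the bound exactly when a transformation of the response has additive independent errors. In the location-scale model, optimal weights retain more than two thirds of the information for log-concave errors, but can retain an arbitrarily small fraction for smooth symmetric unimodal errors. Splitting each regression finely along the index before averaging restores full efficiency in the limit.

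## 1 Introduction

Consider iid observations from the single-index model

$$Y\mid X\sim F(\cdot\mid U),\qquad U=X_1+X_2^\top\beta_0, \tag{1}$$

in which $\beta_0\in\mathbb R^p$ and the family $F(\cdot\mid u)$ are unknown. A leading case is the location-scale model

$$Y=g(U)+\sigma(U)\epsilon, \tag{2}$$

with $\epsilon$ independent of $X$. Every conditional quantile depends on the same index, so quantile regressions at different levels estimate the same $\beta_0$. Parker (2013) proposed to fit them separately and average the results, which is much cheaper than solving one composite problem. With homoskedastic errors, the best such average approaches the information bound. With heteroskedastic errors, he obtained a covariance formula (his equation (36)) and left its minimization open.

This raises two questions. How much information does the best average retain? And how much can be guaranteed without estimating the optimal weights, which even in a location model involve the second derivative of the log density?

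For models whose score is monotone in the response, the two questions have the same worst-case answer. This class includes homoskedastic models with log-concave errors, one-parameter exponential families with an unknown link, and other monotone likelihood ratio models. Space the quantile levels evenly on the logit scale and weight each estimate by its own precision, ignoring all correlations. Theorem 1 shows that the efficiency of this average is at least

$$c_*=\min_{L>0}c(L)\approx0.64278,\qquad c(L)=\frac{2(1+x_L)^2}{3+3x_L+y_L},\quad x_L=\frac{L}{\sinh L},\quad y_L=\frac{L^2}{\cosh L-1}. \tag{3}$$

No choice of levels and weights guarantees more. We then characterize the models in which averaging loses nothing, show how to recover what is lost in the others, and bound the loss in model (2).

Full efficiency of quantile combinations is known when errors are additive and independent (Portnoy and Koenker, 1989; Zhao and Xiao, 2014). Koenker and Zhao (1994) treat linear heteroskedasticity, Bloznelis et al. (2019) compare averaged and composite estimators, and Kong and Xia (2014) combine quantiles for dimension reduction. Closest to our location-scale results, Xu and Zhao (2022) bound the efficiency loss of a constrained quantile combination in models with nonlinear heteroskedasticity. Chen et al. (2017) and Dimitriadis et al. (2020) show that estimating equations which couple several quantiles can improve on separate or loss-based fits.

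The familiar constant $0.864$ for Wilcoxon and composite quantile methods (Hodges and Lehmann, 1956; see also Zou and Yuan, 2008) is relative to least squares. Relative to the information bound, those methods have worst-case efficiency zero over log-concave errors (Section 4). For symmetric log-concave location problems, Wang and Gao (2026) use dyadic quantile scales to attain the oracle rate up to a constant factor. To our knowledge, neither the sharp constant (3) nor the characterization in Theorem 2 has appeared before.

## 2 The estimators

Regularity conditions are listed in Section 3. Write $Q(u,\tau)$ for the conditional quantile function and $f(y\mid u)$ for the conditional density. Let $s(u,\tau)$ be the score $\partial_u\log f(y\mid u)$ at $y=Q(u,\tau)$. Define

$$V=F(Y\mid U),\quad Z=X_2-E[X_2\mid U],\quad \psi_\tau=\tau-1\{V\le\tau\},\quad h(u,\tau)=-\int_0^\tau s(u,r)\,dr.$$

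The variable $V$ is uniform and independent of $X$, and

$$h(u,\tau)=E[s(u,V)\psi_\tau]=-\partial_uF(y\mid u)\big|_{y=Q(u,\tau)}. \tag{4}$$

In smooth models $h=f(Q\mid u)\,\partial_uQ$. The efficient score for $\beta_0$ in (1) is $S=s(U,V)Z$ (Ma and Zhu, 2013). We measure efficiency against $\mathcal I=E[SS^\top]$. The bound is the same in (2), because $s(U,V)E[X_2\mid U]$ lies in the tangent space for $(g,\sigma)$.

### 2.1 Single-index quantile regression

Put $\phi_\tau=h(U,\tau)Z\psi_\tau$ and $D(\tau)=E[h(U,\tau)^2ZZ^\top]$. Let $\mathcal T$ be the open set of levels with $D(\tau)\ne0$, which excludes the flat quantile curves. An *efficient fit* at $\tau\in\mathcal T$ is an estimator satisfying

$$\sqrt n\,(\hat\beta(\tau)-\beta_0)=D(\tau)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\phi_{\tau,i}+o_p(1). \tag{5}$$

This is the efficient influence function when only the $\tau$th quantile is assumed to have index form (Luo et al., 2014; compare Newey and Powell, 1990). Its precision matrix is $W(\tau)=D(\tau)/\{\tau(1-\tau)\}$. In model (2) it corresponds to weighting observations by $1/\sigma(U)$. Our results apply to any fits satisfying (5), and Appendix B gives one construction.

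### 2.2 Quantile averaging

A *quantile averaging estimator* (QAE) is a finite sum $\sum_k\hat\Lambda_k\hat\beta(\tau_k)$. The $p\times p$ weights sum to the identity and converge in probability to constant matrices. They may have any sign and may depend on the true model.

The *logit average* is the QAE

$$\hat\beta_{\rm logit}=\Big(\sum_{|k|\le m}\hat W(\tau_k)\Big)^{-1}\sum_{|k|\le m}\hat W(\tau_k)\hat\beta(\tau_k),\qquad \log\frac{\tau_k}{1-\tau_k}=\frac k{\sqrt m}, \tag{6}$$

with $\hat W$ consistent for $W$. It needs only the separate estimates and their individual covariance matrices.

### 2.3 Stratified averaging

For an interval $J$, a *stratified fit* satisfies (5) with $1\{U\in J\}\phi_\tau$ in place of $\phi_\tau$, and with the same indicator inserted in $D(\tau)$. A stratified QAE averages these fits over levels and over the cells of a finite partition. Pairs $(J,\tau)$ whose matrix $D$ is zero are omitted.

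## 3 Asymptotic results

The following conditions are maintained throughout.

**A1** $U$ has a positive density on an open interval $\mathcal U$ that contains it almost surely. For $u\in\mathcal U$, $f(\cdot\mid u)$ is positive on a fixed open interval and zero elsewhere.

**A2** The family $f(\cdot\mid u)$ is differentiable in quadratic mean at each $u$, with locally bounded Fisher information $i(u)$.

**A3** $\Sigma(U)=E[ZZ^\top\mid U]$ is finite and positive definite almost surely, and $\mathcal I=E[i(U)\Sigma(U)]$ is finite and nonzero.

They imply that $\mathcal I$ and $D(\tau)$, $\tau\in\mathcal T$, are positive definite. The next two conditions are used only where stated.

**B1** For almost every $u$, $s(u,\cdot)$ is monotone. The direction may depend on $u$.

**B2** Model (2) holds with $g$ and $\sigma>0$ continuously differentiable. The error density $f_\epsilon$ is positive and locally absolutely continuous on $\mathbb R$, and $\ell=-f_\epsilon'/f_\epsilon$ satisfies $E[(1+\epsilon^2)\ell(\epsilon)^2]<\infty$.

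The covariance of an estimator always means its asymptotic covariance as $n\to\infty$ with the levels fixed. Matrix inequalities are in the positive semidefinite order.

Let $\mathcal Q\subset L^2$ be the closed span of the coordinates of all $\phi_\tau$, let $\Pi$ be the projection onto it, and put $\mathcal I_Q=\operatorname{Var}(\Pi S)$. Let $\mathbb H$ be the space of absolutely continuous paths $G:[0,1]\to L^2(P_X)$ with $G(0)=G(1)=0$ and finite energy $\mathcal E(G)=\int_0^1\|\dot G(\tau)\|^2d\tau$. A dot denotes a derivative in $\tau$. Such energy norms are classical in the one-sample theory of quantiles (Parzen, 1979).

**Lemma 1.** *Every QAE has covariance at least $\mathcal I_Q^{-1}$. Along nested grids whose union is dense in $\mathcal T$, the optimally weighted QAE has covariance tending to $\mathcal I_Q^{-1}$. For $v\in\mathbb R^p$,*

$$v^\top\mathcal I_Qv=\min\big\{\mathcal E(G):G\in\mathbb H,\ E[G(\tau)h(U,\tau)Z]=D(\tau)v\text{ for all }\tau\big\}. \tag{7}$$

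**Corollary 1.** *Let $\chi=b(X)\varphi(V)$ be a square-integrable influence function, with $\varphi$ scalar, monotone and of mean zero, and with $E[\chi S^\top]=I_p$. Then $\operatorname{Var}\chi\succeq\mathcal I_Q^{-1}$.*

In model (2), influence functions of this product form arise from weighted least squares, and from composite quantile regression with nonnegative weights and a common local slope. The optimal QAE is therefore at least as efficient as either.

### 3.1 Monotone scores

**Theorem 1.** *Let $c_*$ be given by (3).*

*(i) Under B1, the covariance of the logit average converges as $m\to\infty$ to a matrix $\Omega$ satisfying $\Omega^{-1}\succeq c_*\mathcal I$.*

*(ii) For every $p\ge1$ and $\varepsilon>0$ there is a model satisfying A1–A3 and B1, with a smooth conditional density, in which $\mathcal I_Q\preceq(c_*+\varepsilon)\mathcal I$.*

Thus (6) maximizes worst-case efficiency under B1, and knowing the model would not improve its guarantee.

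The proof of (i) uses only (4), (5) and the monotonicity of $s$. It therefore also covers ordinary regression quantile slopes in a linear model with iid log-concave errors of finite Fisher information. Under the usual design conditions these satisfy (5) with $h=f_\epsilon(F_\epsilon^{-1}(\tau))$ and $Z=X-EX$ (Koenker, 2005, Ch. 4). The weights are then positive scalars proportional to $f_\epsilon(F_\epsilon^{-1}(\tau_k))^2/\{\tau_k(1-\tau_k)\}$.

The theorem rests on an inequality for positive measures. Let $\gamma_j$ be the $j$-fold convolution of $e^{-|t|}$:

$$\gamma_1=e^{-|t|},\qquad\gamma_2=(1+|t|)e^{-|t|},\qquad\gamma_3=\tfrac12(3+3|t|+t^2)e^{-|t|}.$$

For a measure $\mu\ge0$ on $\mathbb R$, put $m_j(\mu)=\iint\gamma_j(t-t')\,\mu(dt)\mu(dt')$.

**Lemma 2.** *The minimum in (3) is attained. There is a constant $w>0$ such that*

$$2w\,m_2(\mu)-w^2m_3(\mu)\ge c_*\,m_1(\mu) \tag{8}$$

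*whenever $m_1(\mu)<\infty$. Moreover, $m_2^2/(m_1m_3)$ has infimum $c_*$ over nonzero $\mu\ge0$ with smooth compactly supported densities.*

The near-extremal measures are long arithmetic progressions of equal atoms, slightly smoothed. The corresponding scores are staircases with steps evenly spaced on the logit scale.

### 3.2 Full efficiency

**Theorem 2.** *The following are equivalent.*

*(a) $v^\top\mathcal I_Qv=v^\top\mathcal Iv$ for some $v\ne0$.*

*(b) $\mathcal I_Q=\mathcal I$.*

*(c) On each component interval of $\mathcal T$ there is a factorization $h(U,\tau)=a(U)\xi(\tau)$ almost surely.*

*If $\mathcal T=(0,1)$, they are also equivalent to:*

*(d) $T(Y)=r(U)+e$ for a continuous strictly increasing $T$, a locally Lipschitz $r$, and an error $e$ that is independent of $X$ and has a continuous density.*

When these conditions fail, every nonzero linear function of $\beta_0$ is estimated inefficiently. The loss arises because each fit pools over values of the index before the levels are combined. Postponing that pooling removes it, in the spirit of Chamberlain (1987).

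**Theorem 3.** *Take nested finite interval partitions that generate the Borel sets of $\mathcal U$, and nested finite grids with dense union in $(0,1)$. The covariance of the optimally weighted stratified QAE tends to $\mathcal I^{-1}$.*

### 3.3 The location-scale model

Under B2, with $q=F_\epsilon^{-1}(\tau)$,

$$s=\frac{g'\ell(q)+\sigma'\{q\ell(q)-1\}}{\sigma},\qquad h=f_\epsilon(q)\,\frac{g'+\sigma'q}{\sigma}. \tag{9}$$

Parker (2013, Lemma 2) studies unweighted fits, whose estimating functions are $\sigma(U)\phi_\tau$. When discussing them we assume that these are square integrable.

**Corollary 2.** *Under B2, $\mathcal I_Q=\mathcal I$ if and only if $g'$ and $\sigma'$ are linearly dependent. If $\sigma$ is not constant, the covariances of averages of unweighted fits cannot approach $\mathcal I^{-1}$.*

Weighting by the conditional scale, which Parker suggests as the route to full efficiency, thus suffices only in the linearly dependent case.

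**Theorem 4.** *Assume B2.*

*(i) If $\log f_\epsilon(\epsilon)$ has finite variance, then*

$$\mathcal I-\mathcal I_Q\preceq\operatorname{Var}\{\log f_\epsilon(\epsilon)\}\;E\big[(\sigma'/\sigma)^2(U)\,ZZ^\top\big].$$

*(ii) If $f_\epsilon$ is log-concave, then $\mathcal I_Q\succeq\frac{33}{49}\mathcal I$.*

*(iii) There are smooth $g,\sigma$ and a design such that, for every $\varepsilon>0$, some smooth symmetric unimodal $f_\epsilon$ satisfying B2 gives $\mathcal I_Q\preceq\varepsilon\mathcal I$.*

Part (ii) needs its own argument because the score in (9) is usually not monotone. We do not claim that $33/49$ is sharp.

## 4 Examples

In a homoskedastic model, the efficiency of the averages below is the squared correlation between their estimating function and the score. Write $t=\frac12\log\{\tau/(1-\tau)\}$ and $\zeta_t=\psi_\tau/\sqrt{\tau(1-\tau)}$.

*Logistic errors.* Here $h\propto\tau(1-\tau)$. The limiting logit average has an estimating function proportional to $\epsilon$, and its efficiency is $9/\pi^2\approx0.91$.

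*Asymmetric Laplace errors.* The score is proportional to a single $\zeta_{t_0}$, so the logit average has efficiency $\gamma_2(0)^2/\{\gamma_1(0)\gamma_3(0)\}=2/3$ for every skewness. The choice of grid matters. Precision weights on equally spaced levels give the estimating function $\int e^{-|t-t_0|}\zeta_t\,d\tau$. After multiplication by $e^{t_0}$, it converges in $L^2$ to a nonzero limit as $t_0\to\infty$, while $\zeta_{t_0}\to0$ weakly. Its efficiency therefore tends to zero. The same holds for any fixed function of $V$, including the Wilcoxon score of equally weighted composite quantile regression.

*Heteroskedastic Cauchy errors.* Take $p=1$ and the design in the proof of Theorem 4(iii), for which $\mathcal I=1$. Projecting a path in (7) onto the span of the variables $A,B$ used there preserves the constraint and does not increase its energy. With $q=\tan\vartheta$, the remaining paths are

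$$(G_1,G_2)=\pi^{-1}\{(1,0)+r(\vartheta)(-\sin\vartheta,\cos\vartheta)\},\qquad r(\pm\pi/2)=\pm1.$$

Their energy is $\pi^{-1}\int(r'^2+r^2)\,d\vartheta$, which is minimized by $r=\sinh\vartheta/\sinh(\pi/2)$. The optimal efficiency is exactly $(2/\pi)\coth(\pi/2)\approx0.694$.

## 5 Conclusion

When no quantile curve is flat, averaging efficient quantile regressions is fully efficient only in transformation models. For monotone scores, however, a rule using only the separate estimates and their precisions retains at least the fraction $c_*$ of the information, and no average can guarantee more. These are first-order results about the index, with the sample size growing before the grid. They do not say how many levels or strata to use in a given sample.

## A Mathematical proofs

The map $G\mapsto-\dot G(V)$ is an isometry from $\mathbb H$ onto the square-integrable functions of $(X,V)$ with conditional mean zero given $X$. It satisfies $E[-\dot G(V)\psi_\tau\mid X]=G(\tau)$. We identify the two spaces. Then $v^\top S$ is the path $h(U,\cdot)v^\top Z$, and for $K\in\mathbb H$,

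$$K\perp\mathcal Q\iff E[K(\tau)h(U,\tau)Z]=0\text{ for all }\tau. \tag{10}$$

**Proof of Lemma 1.** By (4), $E[\phi_\tau S^\top]=D(\tau)$. The influence function $\chi$ of a QAE therefore has coordinates in $\mathcal Q$ and satisfies $E[\chi(\Pi S)^\top]=I_p$. Hence $\mathcal I_Q$ is invertible, and $\operatorname{Var}\chi\succeq\mathcal I_Q^{-1}$ by Cauchy–Schwarz.

On a finite grid, write the projection of $S$ onto the span of the coordinates of the $\phi_{\tau_k}$ as $\sum_kB_k\phi_{\tau_k}$. Its variance is $M=\sum_kB_kD(\tau_k)$. The weights $M^{-1}B_kD(\tau_k)$ give covariance $M^{-1}$, which is optimal on that grid by the same argument. Since $\tau\mapsto\phi_\tau$ is continuous in $L^2$, $M\to\mathcal I_Q$ along the grids.

Finally, $\Pi(v^\top S)$ is the element of least norm having the same inner products with all $\phi_\tau$ as $v^\top S$. This is (7). ∎

**Proof of Corollary 1.** Let $G$ attain (7). Its constraint gives $\|G(\tau)\|\ge(v^\top D(\tau)v)^{1/2}$. Let $b_0\in L^2(P_X)$, and first let $\varphi$ be bounded and nondecreasing with mean zero. Then $\varphi(V)=\int\psi_\tau\,d\varphi(\tau)$, so

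$$|E[v^\top S\,b_0\varphi]|\le\|b_0\|\int\|G\|\,d\varphi=-\|b_0\|\int\varphi\,d\|G\|\le\|b_0\varphi\|\,\mathcal E(G)^{1/2}.$$

The outer inequality extends to all monotone $\varphi\in L^2$ of mean zero by approximation and a change of sign. Taking $b_0=a^\top b$ gives $(a^\top v)^2\le a^\top(\operatorname{Var}\chi)a\cdot v^\top\mathcal I_Qv$. Now set $v=\mathcal I_Q^{-1}a$. ∎

**Proof of Lemma 2.** We bound the kernel in (8) below by a positive definite function. This is the linear programming method of Cohn and Elkies (2003) and Cohn and Kumar (2007). The interpolation formula and identity (14) come from the Beurling–Selberg theory developed by Graham and Vaaler (1981). Our kernel changes sign, so both required properties need a direct proof.

*Step 1: the constants.* Let $\Gamma_j(L)=\sum_{n\in\mathbb Z}\gamma_j(nL)$. Summing geometric series gives $\Gamma_2/\Gamma_1=1+x_L$ and $\Gamma_3/\Gamma_1=(3+3x_L+y_L)/2$. Hence $c(L)=\Gamma_2^2/(\Gamma_1\Gamma_3)$. To six decimals,

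$$c(4.7)=0.642879,\qquad c(4.8)=0.642782,\qquad c(4.9)=0.642834.$$

From now on $L$ is a minimizer of $c$ on $[4.7,4.9]$, necessarily interior. Put $w=\Gamma_2(L)/\Gamma_3(L)$ and $\kappa=2w\gamma_2-w^2\gamma_3-c(L)\gamma_1$. For any $l>0$,

$$\sum_{n\in\mathbb Z}\kappa(nl)=\Gamma_1(l)\{c(l)-c(L)\}-\Gamma_3(l)\{w-\Gamma_2(l)/\Gamma_3(l)\}^2.$$

This expression and its derivative vanish at $l=L$. Write

$$k(z)=2w^{-2}\kappa(Lz)=(a+bL|z|-L^2z^2)e^{-L|z|},$$

and put $k_n=k(n)$, $k_n'=k'(n)$ for $n\neq0$, and $k'_0=0$. We have shown that

$$\sum_{n\in\mathbb Z}k_n=0,\qquad\sum_{n\ge1}nk_n'=0. \tag{11}$$

Here $b=4/w-3=3+2y_L/(1+x_L)$, and the first identity gives $a=y_L-bx_L$.

Both $x_L$ and $y_L$ decrease in $L$. Their endpoint values give $0.0729\le x_L\le0.0856$ and $0.3629\le y_L\le0.4093$. Hence $3.66\le b\le3.77$ and $0<a\le0.15$. It follows that $k_n<0$ for $n\ge1$, and

$$e^L|k_1|\ge4.7(4.7-3.77)-0.15>4.2.$$

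For $n\ge2$ and $d=nL$ we have $k_n'=Le^{-d}\{d^2-(b+2)d+b-a\}$, so

$$0<e^Lk_n'\le nL^2(nL-5.27)e^{-(n-1)L}.$$

The right side decreases in $L\ge4.7$. Evaluate it at $4.7$ and multiply by $(n^3-n)/3$. The terms $n=2,3,4$ are below $3.32$, $0.39$ and $0.02$, and each later term is less than a tenth of its predecessor. Their sum is below $3.8$. Therefore

$$\delta:=|k_1|-\sum_{n\ge2}\frac{n^3-n}3k_n'>0. \tag{12}$$

*Step 2: a positive definite interpolant.* Define the even continuous function

$$P(z)=\frac{\sin^2\pi z}{\pi^2}\sum_{n\in\mathbb Z}\Big\{\frac{k_n}{(z-n)^2}+\frac{k_n'}{z-n}\Big\}. \tag{13}$$

We use the identities

$$\frac{\sin^2\pi z}{\pi^2z^2}=2\int_0^1(1-\theta)\cos(2\pi\theta z)\,d\theta,\qquad\frac{\sin^2\pi z}{\pi^2z}=\frac1\pi\int_0^1\sin(2\pi\theta z)\,d\theta.$$

Together with (11), they give $P(z)=\int_0^1\hat P(\theta)\cos(2\pi\theta z)\,d\theta$, where, with $\alpha=2\pi\theta$,

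$$\hat P(\theta)=4(1-\theta)\sum_{n\ge1}|k_n|(1-\cos n\alpha)+\frac2\pi\sum_{n\ge2}k_n'(n\sin\alpha-\sin n\alpha).$$

Since $\sin n\alpha=\sin\alpha\sum_{j=0}^{n-1}\cos\{(n-1-2j)\alpha\}$ and $1-\cos j\alpha\le j^2(1-\cos\alpha)$,

$$|n\sin\alpha-\sin n\alpha|\le\frac{n^3-n}3|\sin\alpha|(1-\cos\alpha).$$

Also $|\sin\alpha|\le2\pi(1-\theta)$. Hence $\hat P\ge4\delta(1-\theta)(1-\cos\alpha)\ge0$, and $P$ is positive definite.

*Step 3: a formula for $k-P$.* Let $C(r)=(r/2)\coth(r/2)$ and $C_0(r)=C(r)-r/2=r/(e^r-1)$. For $\lambda>0$ and $-1<z<0$,

$$\int_{\mathbb R}e^{-zr}C_0(r-\lambda)\,dr=\frac{\pi^2e^{-\lambda z}}{\sin^2\pi z}.$$

By geometric expansion, the part of the integral over $r<0$ equals $\sum_{n\ge0}e^{-\lambda n}\{(z-n)^{-2}-\lambda(z-n)^{-1}\}$. The resulting identity extends analytically to noninteger $z>0$. Similarly,

$$\sum_{n\ge1}e^{-\lambda n}\{(z+n)^{-2}+\lambda(z+n)^{-1}\}=\int_0^\infty e^{-zr}C_0(r+\lambda)\,dr.$$

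Let $P_\lambda$ be the interpolant (13) of $e^{-\lambda|z|}$, again with derivative coefficient zero at the origin. Combining these identities gives, for $z>0$,

$$e^{-\lambda z}-P_\lambda(z)=\frac{\sin^2\pi z}{\pi^2}\int_0^\infty e^{-zr}\{C(\lambda-r)-C(\lambda+r)\}\,dr. \tag{14}$$

Apply $a-bL\partial_\lambda-L^2\partial_\lambda^2$ at $\lambda=L$. With $\Psi=-aC+bLC'+L^2C''$, we obtain

$$k(z)-P(z)=\frac{\sin^2\pi z}{\pi^2}\int_0^\infty e^{-zr}\Delta(r)\,dr,\qquad\Delta(r)=\Psi(L+r)-\Psi(L-r).$$

*Step 4: $\Delta\ge0$ on $(0,\infty)$.* Expanding $C$ gives, for $r>-L$,

$$\Psi(L+r)=\tfrac12(b-a)L-\tfrac12ar+\sum_{n\ge1}e^{-nr}(k_n'-rk_n).$$

By (11) and (12), $\Psi'(L)=0$ and

$$\Psi'''(L)=3\sum_{n\ge1}n^2|k_n|-\sum_{n\ge2}(n^3-n)k_n'\ge3\delta>0.$$

Thus $\Delta$ is odd, $\Delta'(0)=0$ and $\Delta'''(0)>0$. As $r\to\infty$, $\Delta(r)\to(b-a)L>0$ and $\Delta'(r)\to0$.

Suppose $\Delta$ were negative at a positive point. Then $\Delta'$ would start at zero, be successively positive, negative and positive, and tend to zero. So $\Delta''$ would take the signs $+,-,+,-$ in order on $(0,\infty)$. Being odd, it would have at least seven sign changes on $\mathbb R$.

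However, $C''$ has bilateral Laplace transform $(\pi z/\sin\pi z)^2=\prod_{n\ge1}(1-z^2/n^2)^{-2}$. A density with such a transform is a Pólya frequency function (Schoenberg, 1951). A linear combination of $N$ translates of a Pólya frequency function has at most $N-1$ sign changes (Karlin, 1968, Ch. 5). Now $\Delta''$ is a linear combination of $C''$, $C'''$ and $C''''$ evaluated at $r\pm L$. Replacing derivatives by difference quotients exhibits it as a pointwise limit of combinations of six translates of $C''$. It therefore has at most five sign changes, a contradiction.

*Step 5: conclusion.* We have $k\ge P$ with $P$ positive definite. Hence $\iint\kappa(t-t')\,\mu(dt)\mu(dt')\ge0$ for finite $\mu\ge0$. Since the Fourier transform of $\gamma_1$ lies in $(0,2]$, we also have $m_3\le2m_2\le4m_1$. Monotone convergence extends both statements to all $\mu$ with $m_1<\infty$. This proves (8) with $c(L)$ in place of $c_*$.

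In particular, $m_2^2/m_3\ge2wm_2-w^2m_3\ge c(L)m_1$. For $N$ unit atoms with spacing $l$, $m_j/N\to\Gamma_j(l)$ as $N\to\infty$. Hence $c(l)\ge c(L)$ for every $l>0$, so $c(L)=c_*$. Taking $l=L$ and smoothing the atoms proves the last assertion. ∎

**Proof of Theorem 1.** (i) Use $t$ and $\zeta_t$ from Section 4. As in Anderson and Darling (1952), $E[\zeta_t\zeta_{t'}]=e^{-|t-t'|}$. Put $H_u(t)=h(u,\tau)/\sqrt{\tau(1-\tau)}$. Then

$$W(\tau)=E[H_U(t)^2ZZ^\top],\qquad W(\tau)D(\tau)^{-1}\phi_\tau=H_U(t)Z\zeta_t.$$

Let $\mu_u$ be the measure $\sqrt{\tau(1-\tau)}\,|s(u,d\tau)|$, transported to the $t$ scale. By B1 and Hoeffding's covariance identity, $H_u=\pm\gamma_1*\mu_u$ and $i(u)=m_1(\mu_u)$. Consequently

$$\int H_u^2\,dt=m_2(\mu_u),\qquad\iint H_u(t)H_u(t')e^{-|t-t'|}\,dt\,dt'=m_3(\mu_u).$$

Put $M_j=E[m_j(\mu_U)ZZ^\top]$. These matrices are finite and positive definite, and $M_1=\mathcal I$.

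The covariance of (6) is $M_2^{-1}M_3M_2^{-1}$ with the two integrals replaced by Riemann sums. Because $|H_u(t)|\le e^{|t-t'|}|H_u(t')|$, these sums converge and are bounded by a fixed multiple of $i(u)$. Dominated convergence gives $\Omega=M_2^{-1}M_3M_2^{-1}$. Expanding $(M_2-wM_3)M_3^{-1}(M_2-wM_3)\succeq0$ and applying (8) for each $u$ yields

$$\Omega^{-1}\succeq2wM_2-w^2M_3\succeq c_*\mathcal I.$$

(ii) By Lemma 2, choose $\mu$ with a smooth compactly supported density and $m_2^2/(m_1m_3)<c_*+\varepsilon$. Put $H=\gamma_1*\mu$, $\bar H=\gamma_2*\mu$ and

$$h(u,\tau)=\sqrt{\tau(1-\tau)}\,H(t-u).$$

This function is smooth and concave in $\tau$, and it is linear near each endpoint, where it vanishes. Define $F(y\mid u)$ on $0\le y\le1$ by

$$\partial_uF=-h(u,F),\qquad F(y\mid0)=y.$$

The flow consists of smooth increasing diffeomorphisms of $[0,1]$. The conditional density is therefore smooth and positive, and its score $-\dot h(u,F)$ is nondecreasing in $y$. Let $U$ be uniform on $(-R,R)$, and let $X_2=Z$ be independent of $U$ with mean zero and identity covariance. All the assumptions hold, and $\mathcal I=m_1I_p$.

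For $|v|=1$, the path

$$G(\tau)=v^\top Z\sqrt{\tau(1-\tau)}\,\omega(t)\bar H(t-U),\qquad\omega(t)=\frac{\int_{-R}^RH(t-u)^2\,du}{\int_{-R}^RH(t-u)\bar H(t-u)\,du},$$

satisfies the constraint in (7). A change of variables and an integration by parts show that a scalar path $\sqrt{\tau(1-\tau)}\,r(t)$ has energy $\frac12\int(r^2+r'^2)\,dt$. Since $\bar H-\bar H''=2H$, the energy for $r=\bar H$ is $\int H\bar H=m_3$.

We have $H\le\bar H$, $|H'|\le H$ and $|\bar H'|\le\bar H$. Hence $0<\omega\le1$ and $|\omega'|\le4$. For fixed $z$ and $|x|<1$, $\omega(Rx+z)\to m_2/m_3$ and $\omega'(Rx+z)\to0$ as $R\to\infty$. Dominated convergence gives

$$\mathcal E(G)\to m_2^2/m_3<(c_*+\varepsilon)m_1.$$

The energy does not depend on the unit vector $v$, so (7) proves the claim for large $R$. ∎

**Proof of Theorem 2.** Clearly (b) implies (a).

Assume (a), so that $v^\top S\in\mathcal Q$. Let $\lambda(U)>0$ be the least eigenvalue of $\Sigma(U)$. Regard $h$ as a path in $L^2(\lambda\,dP_U)$, with inner product $\langle\cdot,\cdot\rangle$; it has finite energy by A3. For a bounded antisymmetric operator $O$ on that space and $\eta\in C^1[0,1]$, set

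$$K(\tau)=\eta(\tau)\,\{Oh(\cdot,\tau)\}(U)\;\lambda(U)\,v^\top\Sigma(U)^{-1}Z.$$

Since $\lambda^2v^\top\Sigma^{-1}v\le\lambda|v|^2$, we have $K\in\mathbb H$. Also $E[KhZ]=\eta\langle Oh,h\rangle v=0$, so $K\perp\mathcal Q$ by (10). Using $\langle O\dot h,\dot h\rangle=0$, we obtain

$$0=\int E[\dot K\,\dot h\,v^\top Z]\,d\tau=|v|^2\int\dot\eta\,\langle Oh,\dot h\rangle\,d\tau.$$

As $\dot\eta$ is an arbitrary continuous function, $\langle Oh,\dot h\rangle=0$ almost everywhere. Let $O$ range over $e_i\otimes e_j-e_j\otimes e_i$ for a countable orthonormal basis. It follows that $\dot h$ is parallel to $h$ almost everywhere on $\mathcal T$. Thus $h/\langle h,h\rangle^{1/2}$ is constant on each component, which is (c).

Assume (c), and let $K\perp\mathcal Q$. On a component of $\mathcal T$, (10) gives $E[K\,a(U)Z]=0$, hence $E[\dot K\dot hZ]=0$ almost everywhere there. Off $\mathcal T$ the path $hZ$ vanishes, and so does its derivative almost everywhere. Therefore $K$ is orthogonal to every coordinate of $S$, which gives (b).

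Now let $\mathcal T=(0,1)$. Under (c) we may take $\xi$ positive and continuous, and $a=h(\cdot,\frac12)/\xi(\frac12)$, which is locally bounded. Put $N(\tau)=\int_{1/2}^\tau1/\xi$, and let $r$ be a primitive of $a$. By A2, $u\mapsto N(F(y\mid u))$ is locally Lipschitz, and by (4) its derivative is $-a(u)$ almost everywhere. Hence $N(F(y\mid u))=T(y)-r(u)$ for a continuous strictly increasing $T$. This is (d) with $e=N(V)$, whose density is $\xi\circ N^{-1}$.

Conversely, under (d), $F(y\mid u)=F_e(T(y)-r(u))$. Then (4) gives $h=r'(u)f_e(F_e^{-1}(\tau))$ for almost every $u$, which is (c). ∎

**Proof of Theorem 3.** By the argument for Lemma 1, it suffices to show that $v^\top S$ lies in the closed span of the coordinates of all $1\{U\in J\}\phi_\tau$. Let $K\in\mathbb H$ be orthogonal to that span, and put $k(U,\tau)=E[K(\tau)v^\top Z\mid U]$. For almost every $u$, $k(u,\cdot)$ has an absolutely continuous version.

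The partitions generate the Borel sets and the grids are dense. Thus, for almost every $u$, $k(u,\tau)h(u,\tau)=0$ for all $\tau$. An absolutely continuous function has derivative zero almost everywhere on its zero set, so $\dot k\dot h=0$ almost everywhere. The inner product of $K$ with $v^\top S$ is $E\int\dot k\dot h\,d\tau=0$. ∎

**Proof of Corollary 2.** By (9), $h$ factorizes if $g'$ and $\sigma'$ are linearly dependent. If they are independent, the functions $g'+q\sigma'$ are pairwise nonproportional. Theorem 2 gives the first claim.

For the second, the argument for Lemma 1 shows that attaining the bound requires $v^\top S$ to lie in the closed span of the coordinates of $\sigma(U)\phi_\tau$. Each element of that span has the form $\sum_j\{g'\alpha_j(V)+\sigma'\eta_j(V)\}Z_j$.

The scores $\ell(\epsilon)$ and $\epsilon\ell(\epsilon)-1$ are linearly independent, since otherwise a nonzero affine function times $f_\epsilon$ would be constant. By (9) and A3, $g'/\sigma$ and $\sigma'/\sigma$ must then lie in the span of $g'$ and $\sigma'$. Multiplication by $1/\sigma$ preserves this span. By the Cayley–Hamilton theorem, $\sigma$ takes at most two values on the nonempty open set $\{\sigma'\ne0\}$, which is impossible. ∎

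**Proof of Theorem 4.** Fix $v$, and put $A=v^\top Zg'/\sigma$ and $B=v^\top Z\sigma'/\sigma$. Both are in $L^2$, by A3 and the linear independence just noted. We have $v^\top S=(A+B\epsilon)\ell(\epsilon)-B$.

Let $\rho$ be locally absolutely continuous, with $\rho(\epsilon)$, $\rho'(\epsilon)$ and $\epsilon\rho'(\epsilon)$ in $L^2$. We first show that

$$T_\rho=(A+B\epsilon)\rho'(\epsilon)-B\rho(\epsilon)\quad\text{satisfies}\quad T_\rho-E[T_\rho\mid X]\in\mathcal Q. \tag{15}$$

For $K\perp\mathcal Q$, put $k(q)=E[BK(F_\epsilon(q))]$. By (9) and (10), $E[AK(F_\epsilon(q))]=-qk(q)$. Hence

$$E[\dot K(V)T_\rho]=\int\{-(qk)'\rho'+k'(q\rho'-\rho)\}\,dq=-\int(k\rho)'\,dq.$$

The integral converges absolutely by Cauchy–Schwarz, so $k\rho$ has limits at $\pm\infty$. Since $k^2$ is bounded by a multiple of $F_\epsilon(1-F_\epsilon)$, a nonzero limit would contradict $E\rho(\epsilon)^2<\infty$. This proves (15). It follows that

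$$v^\top(\mathcal I-\mathcal I_Q)v\le E\operatorname{Var}(v^\top S-T_\rho\mid X). \tag{16}$$

(i) Take $\rho=-\log f_\epsilon$. Then $v^\top S-T_\rho=B\{\rho(\epsilon)-1\}$, and (16) is the claim.

(ii) Let $N=\log\{\max f_\epsilon/f_\epsilon(\epsilon)\}$. Define four functions of $z\ge0$:

| | $0\le z<1$ | $1\le z<2$ | $z\ge2$ |
|---|---|---|---|
| $7\theta$ | $4$ | $0$ | $-4$ |
| $7\Phi$ | $3z-4$ | $7z-8$ | $11z-16$ |
| $\alpha$ | $8(3z-4)$ | $-32z$ | $-8(11z-16)$ |
| $\eta$ | $(3z-4)^2+16$ | $(7z-8)^2+16z^2+16$ | $(11z-16)^2+16$ |

The function $\Phi$ is continuous with $\Phi'=1-\theta$. The choice $\rho(\epsilon)=\Phi(N)+1$ is admissible and gives

$$v^\top S-T_\rho=(A+B\epsilon)\ell(\epsilon)\theta(N)+B\Phi(N).$$

Condition on $X$. If $B=0$, this residual is at most $\frac47|v^\top S|$ in absolute value. Otherwise put $r=(\epsilon+A/B)\ell(\epsilon)$, which has mean one. By (16), it suffices to prove

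$$49E\{r\theta(N)+\Phi(N)\}^2\le16E(r-1)^2=16(Er^2-1). \tag{17}$$

For all real $r$ and $z\ge0$,

$$49\{r\theta(z)+\Phi(z)\}^2-16r^2+16\le r\alpha(z)+\eta(z),$$

with equality when $r=z$. Let $\bar\alpha(z)=\int_0^\infty\alpha(z+x)e^{-x}\,dx$. As a function of the error, $f_\epsilon\bar\alpha(N)$ has derivative $-\ell f_\epsilon\alpha(N)$. Integration by parts, using the exponential tails of $f_\epsilon$, gives $E[r\alpha(N)]=E\bar\alpha(N)$. So (17) follows if $E\chi(N)\le0$, where

$$\chi=\bar\alpha+\eta=\begin{cases}9z^2+24-(80+40/e)e^{z-1},&0\le z<1,\\65z^2-144z+48-40e^{z-2},&1\le z<2,\\(11z-20)^2-88,&z\ge2.\end{cases}$$

The first piece is negative because $(80+40/e)/e>33$. The second is negative because $e^{z-2}\ge z-1$ and $65z^2-184z+88<0$ on $[1,2]$. The third changes sign once, from negative to positive. Moreover,

$$\int_0^\infty\chi e^{-z}\,dz=\int_0^\infty(z\alpha+\eta)e^{-z}\,dz=42-\frac{64}e-\frac{144}{e^2}<0.$$

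Hence $\int_0^T\chi e^{-z}\,dz\le0$ for every $T$.

By log-concavity, the length of the interval $\{q:f_\epsilon(q)\ge e^{-z}\max f_\epsilon\}$ is concave in $z$. The law of $N$ therefore consists of a possible atom at zero and a density equal to $e^{-z}$ times a nonincreasing function. Since $\chi(0)<0$, it follows that $E\chi(N)\le0$.

(iii) Let $U$ be uniform on $(-\pi/2,\pi/2)$, with $\sigma=e^{-\cos u}$ and $g'=\sigma\cos u$. Let $X_2=Z$ be independent of $U$, with mean zero and covariance $2I_p$. For $|v|=1$, the variables $A$ and $B$ are orthonormal. Hence $\mathcal I=\mathcal J(f_\epsilon)I_p$, where $\mathcal J(f)=\int\{f'^2+((qf)')^2\}/f\,dq$.

A path $AG_1(q)+BG_2(q)$ satisfies the constraint in (7) if $G_1+qG_2=(1+q^2)f_\epsilon$. Its energy is $\int(G_1'^2+G_2'^2)/f_\epsilon\,dq$.

Let $0<\delta\le1/2$ and $\nu=\delta^2$. Take $f_\epsilon=\delta f_1+(1-\delta)f_2$, where $f_1$ is the standard Cauchy density and $f_2$ is the scaled Student density

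$$f_2(q)=c_\nu R^{-1}(1+q^2/R^2)^{-(1+\nu)/2}.$$

The mixture is smooth, symmetric and unimodal, and it satisfies B2. By Fatou's lemma, $\liminf_{R\to\infty}\mathcal J(f_\epsilon)\ge\delta\mathcal J(f_1)=\delta$.

With $\omega(q)=(1+q^2/R^2)^{-\nu/2}$, the pair

$$(G_1,G_2)=\frac\delta\pi\Big(\omega,\frac{1-\omega}q\Big)+(1-\delta)(f_2,qf_2)$$

satisfies the constraint and vanishes at $\pm\infty$. Three estimates bound its energy.

- Since $1/c_\nu\le2+2/\nu$, we have $|\omega'|\le(\nu/c_\nu)f_2\le4f_2$. Thus $\int\omega'^2/f_2\le16$.
- Rescaling gives $\int[\{(1-\omega)/q\}']^2/f_2=O(R^{-2})$ for fixed $\delta$.
- The Student scale information is $2\nu/(\nu+3)$, so $\mathcal J(f_2)=2\nu/(\nu+3)+O(R^{-2})$.

Using $f_\epsilon\ge f_2/2$, the limit superior of the energy as $R\to\infty$ is at most $64\delta^2/\pi^2+8\nu/3<10\delta^2$. By (7), $\mathcal I_Q\preceq10\delta\,\mathcal I$ for large $R$. ∎

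## B Estimation algorithm

The following standard one-step construction gives fits satisfying (5), including stratified fits. Fix $\tau$ and an interval $J$, taking $J=\mathbb R$ for an unstratified fit. Write $Q$ and $h$ for their values at level $\tau$, and put $\bar x(u)=E[X_2\mid U=u]$.

Assume that $X$ and the density of $U$ are bounded. Assume also that $f(y\mid u)$ is bounded and uniformly Lipschitz in $y$, and that $Q,Q',h,\bar x$ extend to bounded Lipschitz functions on $\mathbb R$.

1. On one half of the sample, compute a root-$n$ consistent $\tilde\beta$ and a consistent estimate $\hat D$ of $D=E[1\{U\in J\}h^2ZZ^\top]$. Also compute $\hat Q,\hat h,\hat x$, assumed to estimate $Q,h,\bar x$ with uniform errors $o_p(n^{-1/4})$, with $\hat Q'$ uniformly consistent.
2. On the other half, put $\tilde U=X_1+X_2^\top\tilde\beta$. Add to $\tilde\beta$ the sample mean of
$$\hat D^{-1}1\{\tilde U\in J\}\,\hat h(\tilde U)\,\{X_2-\hat x(\tilde U)\}\,[\tau-1\{Y\le\hat Q(\tilde U)\}].$$
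3. Exchange the halves and average the two estimates.

To verify (5), condition on the first half. Uniformly in $X$,

$$\hat Q(\tilde U)-Q(U)=(\hat Q-Q)(U)+Q'(U)X_2^\top(\tilde\beta-\beta_0)+o_p(n^{-1/2})=o_p(n^{-1/4}).$$

The factor $1\{\tilde U\in J\}\hat h(\tilde U)\{X_2-\hat x(\tilde U)\}$ differs from $1\{U\in J\}hZ$ by $o_p(n^{-1/4})$ in $L^1$. Expand $F(\cdot\mid U)$ at $Q(U)$, and use $E[Z\mid U]=0$ and $f(Q\mid U)Q'=h$. The conditional mean of the summand in step 2 is then $-(\tilde\beta-\beta_0)+o_p(n^{-1/2})$.

The summand also converges in $L^2$, in probability, to $D^{-1}1\{U\in J\}\phi_\tau$. Chebyshev's inequality now gives (5). Sample covariances of these summands consistently estimate the matrices needed for the logit and optimal weights.
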